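# A Sharp Sample Threshold for Learning Load Balancing Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions for online load balancing consist of one or two numbers per machine, which determine how each job is split. Li and Xian (2021) learn them for $m$ machines from $O(\frac{m}{\log m}\log\frac m\epsilon)$ samples of a product distribution with small jobs. We study how far this bound can be improved.

Suppose that processing times are at most 1 and that some fractional assignment rule keeps all expected loads at most $\gamma\ge1$. We want expected loads at most $r\gamma$ from $H$ sample instances, where $m^{-o(1)}\le r-1\le m^{o(1)}$. For restricted assignment we prove a sharp threshold at
$$\gamma H(\sqrt r-1)^2=(1+o(1))\ln m.$$
Below it, every learner fails on some distribution, whatever static rule it may output. Above it, one weight per machine can be learned. The same threshold holds on unrelated machines with polynomially bounded parameters when $H\gg\log m$.

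Under the assumptions of Li and Xian, and given the scale of the processing times, their prediction can be learned with confidence $1-1/m$ from $O(\log\frac m\epsilon/\log\log\frac m\epsilon)$ samples. For restricted assignment one sample suffices. At the exponentially high confidence stated in their theorem, however, their bound is optimal.

## 1. Introduction

In online load balancing, $n$ jobs arrive one by one and must be assigned to a set $M$ of $m\ge2$ machines so as to minimize the largest load. The worst-case competitive ratio is $\Theta(\log m)$ (Azar et al., 1995; Aspnes et al., 1997).

A short prediction removes this barrier for fractional assignments. Write a job as its vector $p=(p_i)_{i\in M}$ of processing times, with $p_i=\infty$ if machine $i$ is not permitted. Three schemes achieve ratio $1+O(\epsilon)$.

- In the $\mathsf P|\text{restricted}$ setting, all finite entries of $p$ are equal. The rule $x^{(w)}$ splits the job among its permitted machines in proportion to weights $w_i$ (Agrawal et al., 2018; Lattanzi et al., 2020).
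- For unrelated machines, the rule $x^{(\beta,w)}$ of Li and Xian (2021) splits the job in proportion to $w$ among the machines of $M'(p)=\{i:\beta_ip_i\le(1+\epsilon)\min_a\beta_ap_a\}$. Both vectors have entries in $\mathrm{powers}_{1+\epsilon,K}=\{1,1+\epsilon,\dots,(1+\epsilon)^K\}$, where $K=\Theta(\frac m\epsilon\log\frac m\epsilon)$.
- Cohen and Panigrahi (2023) use a single vector. In our notation their rule splits the job in proportion to $(\beta_ip_i)^{-\alpha}$. We call it the *power rule*.

Lavastida et al. (2021) introduced a model in which such predictions are learned from past instances. Both Li and Xian (Theorem D.1) and Cohen and Panigrahi obtain sample complexity $O(\frac m{\log m}\log\frac m\epsilon)$. We ask how many samples are really needed.

**The model.** Job $j$ is drawn independently from an unknown finitely supported distribution $\mathcal D_j$. A learner sees $H$ independent instances from $\mathcal D=\prod_j\mathcal D_j$. It knows an upper bound on the finite processing times, which we scale to 1.

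A *static rule* $x$ maps an index $j$ and a job $p$ to a probability vector $x(j,p)$ on the permitted machines. The three schemes above are static and do not even use $j$. The expected load of machine $i$ is
$$\ell_i(x)=\sum_j\mathbb E_{p\sim\mathcal D_j}[p_i\,x_i(j,p)],\qquad\text{with }\infty\cdot0=0.$$
Let $\gamma\ge1$. We call $\mathcal D$ *$\gamma$-feasible* if its *fluid optimum* $\min_x\max_i\ell_i(x)$ is at most $\gamma$. We call a rule *$r$-good* if $\max_i\ell_i(x)\le r\gamma$.

Let $T$ be the expected optimum fractional makespan of an instance from $\mathcal D$. Averaging the optimum assignment of job $j$ over the other jobs shows that $\mathcal D$ is $T$-feasible. So our upper bounds also hold against the benchmark $T$.

The *spread* of $\mathcal D$ is the largest ratio between two finite entries of one job. In our scaling, Assumptions 1 and 4 of Li and Xian become the following. We use it only where stated.

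**Assumption 1.** *The spread is at most $m/\epsilon$, and $T=\gamma=\Theta(\epsilon^{-2}\log m)$ with a sufficiently large constant.*

### 1.1. Our Results

For $r>1$, put
$$B=\gamma H,\qquad Q=m\,e^{-B(\sqrt r-1)^2}.$$
The quantity $Q$ decides whether learning is possible. Our lower bound places no restriction on the form or length of the prediction.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds for all $m,\gamma,H$ and $r>1$. For every randomized learner that outputs a static rule, there is a $\gamma$-feasible product distribution of unit jobs in the $\mathsf P|\text{restricted}$ setting on which the output is $r$-good with probability at most*
$$2\exp\big(-Q/(Cr^4B^2)\big).$$

Proportional weights match this bound. The job distributions need not be identical, and $H=1$ is allowed.

**Theorem 1.2.** *For every $r>1$ and $H\ge1$, there is a learner with the following guarantee. On every $\gamma$-feasible product distribution in the $\mathsf P|\text{restricted}$ setting, it outputs $w$ such that $x^{(w)}$ is $r$-good with probability at least $1-2rQ$.*

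For unrelated machines we obtain the same exponent, with an additional error term.

**Theorem 1.3.** *Let $r>1$, $\xi\in(0,1)$, $h>0$, $\sigma\ge1$ and $\alpha\ge\log_{1+\xi}(2\sigma m^2/\xi)$. There is a learner with the following guarantee. On every $\gamma$-feasible product distribution of spread at most $\sigma$, it outputs $\beta$ whose power rule is $(1+\xi)^4r$-good, except with probability at most*
$$\sqrt r\,m\,e^{-\gamma h(\sqrt r-1)^2}+\frac{\alpha\sigma m\gamma\ln r}{\xi}\,\Psi,\qquad\Psi=\mathbb E\big[(\mathrm{Poi}(h)-H)_+\big].$$
*For identically distributed jobs, one may take $\Psi=\frac1n\mathbb E[(\mathrm{Poi}(nh)-nH)_+]$.*

**Corollary 1.4.** *Fix $\theta\in(0,1)$. Let $m\to\infty$ with $m^{-o(1)}\le r-1\le m^{o(1)}$.*

1. *If $\gamma H(\sqrt r-1)^2\le(1-\theta)\ln m$, every learner fails to find an $r$-good static rule with probability $1-o(1)$ on some $\gamma$-feasible $\mathsf P|\text{restricted}$ distribution.*
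2. *If $\gamma H(\sqrt r-1)^2\ge(1+\theta)\ln m$, then $r$-good weights can be learned with probability $1-o(1)$ in the $\mathsf P|\text{restricted}$ setting.*
3. *Part 2 holds for power rules on unrelated machines if $\gamma$ and the spread are at most $\mathrm{poly}(m)$ and $H/\ln m\to\infty$. For identically distributed jobs, $nH/\ln m\to\infty$ can replace the last condition.*

For example, take $\gamma=1$ and let $\epsilon\to0$ with $\epsilon\ge m^{-o(1)}$. Then ratio $1+\epsilon$ on unrelated machines of polynomial spread takes $(4+o(1))\epsilon^{-2}\ln m$ samples.

We next return to the prediction of Li and Xian.

**Corollary 1.5.** *Let $\epsilon\le1/10$. Under Assumption 1, $O(\log\frac m\epsilon/\log\log\frac m\epsilon)$ samples suffice to find $\beta,w\in\mathrm{powers}^M_{1+\epsilon,K}$ such that $x^{(\beta,w)}$ is $(1+O(\epsilon))$-good with probability at least $1-1/m$. In the $\mathsf P|\text{restricted}$ setting, one sample suffices.*

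By the Chernoff bound, such a rule has fractional makespan $(1+O(\epsilon))T$ on a fresh instance with high probability. This is the conclusion of their Theorem D.1, except that they state confidence $1-K^{-m}$.

Their learner outputs a pair minimizing the largest empirical average load. Two examples show that both the confidence and this learner had to be changed.

**Theorem 1.6.** *There are absolute constants $\eta_0,c>0$ such that the following hold for $0<\eta\le\eta_0$ and integer $\gamma\ge16/\eta^2$.*

1. *Suppose that on every $\mathsf P|\text{restricted}$ product distribution with $T\ge\gamma$, a learner outputs a static rule with expected loads at most $(1+\eta)T$ with probability at least $1-\delta$. Then $H\ge\ln\frac1{4\delta}\big/(32\eta^2\gamma)$.*
2. *If $H\le cm/(\eta^2\gamma)$, there is such a distribution with $T=\gamma$ on which, with probability at least $1/2$, some empirical minimizer $(\beta,w)$ has an expected load of $(1+\eta)T$.*

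Take $\eta=\Theta(\epsilon)$, $\gamma=\Theta(\epsilon^{-2}\log m)$ and $\delta=K^{-m}$. Part 1 gives $H=\Omega(\frac m{\log m}\log\frac m\epsilon)$. It applies to Theorem D.1 because, by Chebyshev's inequality, the guarantee of that theorem implies expected loads $(1+O(\epsilon))T$. Part 2 shows that empirical minimization with arbitrary tie-breaking needs $\Omega(m/\log m)$ samples even at constant confidence.

**Scope.** The sharp constant is measured against the fluid optimum, and we do not claim that it is sharp against $T$. For non-identical jobs on unrelated machines with $H=O(\log m)$, our bounds do not match. In particular, we do not know whether $O(1)$ samples suffice in the unrelated case of Corollary 1.5.

### 1.2. Related Work and Techniques

The closest work is by Faw et al. (2026), who improve on Ghuge et al. (2025). They obtain ratio $1+O(\epsilon)$ from one sample when $T=\Omega(\epsilon^{-2}\log(m/\delta))$, and prove lower bounds of nearly matching order in their sampling models. Their rule depends on the job index and replays a random-order algorithm on the stored sample. So the order $\epsilon^{-2}\log m$ is already known for rules of that kind. Our contributions are the exact threshold and the fact that one number per machine attains it.

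Argue et al. (2022) treat restricted assignment given a random fraction of a fixed instance, with polylogarithmic dependence on $m$. In the related pricing problems, Hsu et al. (2016) prove generalization for supply $\widetilde O(m/\epsilon^2)$, and Teng and Wang (2026) learn static prices from $\widetilde O(m/\epsilon^2)$ samples.

Our lower bound hides one overloaded leaf in each of many stars. Its exponent is the Hellinger exponent of two Poisson laws, familiar from exact recovery in block models (Abbe et al., 2016).

Our learners minimize the exponential potential of Aspnes et al. (1997) on a perturbed sample. We bound the number of sets of sampled jobs that would all choose one machine if they were held out. This is a higher-moment relative of the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001). For non-identical jobs we combine it with minimal equilibrium prices (Demange et al., 1986; Hsu et al., 2016), resampling tables (Moser and Tardos, 2010) and the skew Bollobás inequality.

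**Organization.** Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3. Section 6 proves the remaining statements. Appendix A states the cited tools.

## 2. Preliminaries

Throughout, $z=\sqrt r$ and $t=1-1/z$. We allow a draw from $\mathcal D_j$ to be *empty*, in which case it creates no load. In our constructions, an empty job can be replaced by a negligible job on one spare machine.

**Observation 2.1.** *If random variables $G_i$ satisfy $\sum_{i\in M}\mathbb E\,e^{tG_i}\le Am\,e^{b(z-1)}$, then $\Pr[\max_iG_i>rb]\le Am\,e^{-b(z-1)^2}$.*

This is Markov's inequality together with $tr-(z-1)=(z-1)^2$.

**Observation 2.2.** *If $E_a$ are independent exponential variables of mean 1, then $i$ minimizes $E_a/w_a$ with probability $w_i/\sum_aw_a$.*

**Observation 2.3.** *Let $V$ be the expected sum, over all jobs, of the largest finite processing time. If $\mathcal D$ is $\gamma$-feasible with spread at most $\sigma$, then $V\le\sigma m\gamma$.*

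Indeed, the expected sum of the smallest processing times is at most $m\gamma$.

## 3. Lower Bound for Static Rules

In this section we prove Theorem 1.1. We first show that a good rule must put a hidden leaf of each star on a short list. We then show that the samples often do not determine such a list.

### 3.1. The Construction

Define
$$\rho=r+1/B,\qquad q=\lceil\rho\rceil-1,\qquad s=\lceil4r^3B\rceil,\qquad\mu=\sqrt\rho\,B.$$
Since $B\ge1$, we have $\rho\le2r$ and $\rho-1\le q\le2r$. Let
$$a_0=\Pr[\mathrm{Poi}(B)=\lfloor\mu\rfloor],\qquad a_1=\Pr[\mathrm{Poi}(\rho B)=\lfloor\mu\rfloor],\qquad d=1+\lceil4s/a_0\rceil.$$

Form $k=\lfloor m/(d+q)\rfloor$ disjoint *stars*, each with $q$ hub machines and $d$ leaf machines. In each star, independently choose one uniformly random leaf to be *heavy*. The other leaves are *light*. These choices are part of $\mathcal D$ and are the same in all samples.

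Each leaf $v$ owns $N$ job indices. Each index produces a unit job with probability $\gamma/N$ if $v$ is light and $\rho\gamma/N$ if $v$ is heavy, and is otherwise empty. The job is permitted on $v$ and on the hubs of its star.

Every such $\mathcal D$ is $\gamma$-feasible: each leaf keeps expected load $\gamma$, and the excess $(\rho-1)\gamma$ of the heavy leaf is spread over the $q$ hubs.

Let $X_v$ be the number of jobs of $v$ in the $H$ samples. As $N\to\infty$, its law tends to $\mathrm{Poi}(B)$ or $\mathrm{Poi}(\rho B)$. Fix $N$ so large that $\Pr[X_v=\lfloor\mu\rfloor]$ is at least $a_0/2$ for a light leaf and at least $a_1/2$ for a heavy leaf.

### 3.2. Analysis

Given a static rule, let $f_v$ be the fraction of a job of $v$ sent to the hubs, averaged over the $N$ indices of $v$. The *list* of a star is the set of its leaves with $f_v\ge1/(\rho B)$.

**Lemma 3.1.** *If the rule is $r$-good, then every list contains the heavy leaf and has size at most $s$.*

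*Proof.* For the heavy leaf, $\rho\gamma(1-f_v)\le r\gamma$ gives $f_v\ge1/(\rho B)$. The hubs receive expected load at least $\gamma\sum_vf_v$, so $\sum_vf_v\le qr$. Hence the list has at most $qr\rho B\le s$ members. □

**Lemma 3.2.** $m\,a_0a_1\ge Q/(90e\,rB)$.

*Proof.* Multiplying the two probabilities gives
$$a_0a_1=e^{-B(\sqrt\rho-1)^2}\Pr[\mathrm{Poi}(\mu)=\lfloor\mu\rfloor]^2.$$
The derivative of $(\sqrt r-1)^2$ is at most 1, so the first factor is at least $Q/(em)$.

By Chebyshev's inequality, $\mathrm{Poi}(\mu)$ puts mass at least $3/4$ on at most $5\sqrt\mu$ integers. Its mode is $\lfloor\mu\rfloor$, so the second factor is at least $1/(45\mu)\ge1/(90rB)$. □

*Proof of Theorem 1.1.* Call a star *ambiguous* if its heavy leaf and at least $2s$ light leaves have $X_v=\lfloor\mu\rfloor$. The number of such light leaves is binomial with mean at least $2s$, so it is at least $2s$ with probability at least $1/2$. Thus the stars are ambiguous independently, each with probability at least $a_1/4$.

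Condition on the samples, the learner's randomness and the set of ambiguous stars. This fixes all lists. The likelihood ratio of the samples of $v$, for heavy against light, depends only on $X_v$. Therefore the heavy leaves of the ambiguous stars are conditionally independent, and each is uniform over more than $2s$ leaves.

By Lemma 3.1, if $A$ stars are ambiguous, the rule is $r$-good with conditional probability at most $2^{-A}$. The overall success probability is at most
$$\mathbb E\,2^{-A}\le(1-a_1/8)^k\le e^{-ka_1/8}.$$
We have $d+q\le5s/a_0\le25r^3B/a_0$. By Lemma 3.2,
$$\frac{ka_1}8\ge\frac{m\,a_0a_1}{200r^3B}-\frac18\ge\frac Q{50000\,r^4B^2}-\frac18.$$
This proves the bound on average over the heavy leaves, and hence for some fixed choice of them. □

## 4. Learning Weights in the P|restricted Setting

In this section we prove Theorem 1.2. We describe the learner, prove a comparison lemma for its prices, and use that lemma to count the ways in which the prices can overfit.

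### 4.1. The Learning Algorithm

The sample has $nH$ independent *positions*, one for each job index in each instance. We turn the job at each position into a *token*. A job of size $p$ gives the null token with probability $1-p$. Otherwise its token is a vector $g$, with $g_a=\ln E_a$ on permitted machines and $g_a=\infty$ elsewhere. The $E_a$ are fresh exponential variables of mean 1.

Given prices $u\in\mathbb R^M$, the *favorites* of a non-null token are the machines minimizing $u_a+g_a$. A null token has no favorites.

Let $\Gamma=2nH$. For a tuple $S$ of tokens, choose an integral assignment of the non-null tokens that minimizes
$$\Gamma\sum_{a\in M}z^{L_a}+\sum_{\text{tokens }g}g_{\text{machine of }g},\tag{1}$$
where $L_a$ is the number of tokens on $a$.

This is a minimum-cost flow problem in which the $l$-th token on a machine costs $\kappa_l=\Gamma(z^l-z^{l-1})$. We use the same formula for $\kappa_0$. The sequence $\kappa_l$ is strictly increasing. By duality, there are prices $u$ such that
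$$\text{every token is on a favorite machine, and }\ \kappa_{L_a}\le u_a\le\kappa_{L_a+1}\ \text{ for all }a.\tag{2}$$
For an unused machine, the lower bound can be met by raising its price.

Among the prices satisfying (2), choose one minimizing $\sum_au_a$. All ties are broken by a fixed rule. **The learner outputs $w_a=e^{-u_a}$.**

The prices on a nonempty set $Z\subseteq M$ cannot all be lowered slightly. This gives the following property.

**(Min)** Either some $a\in Z$ has $u_a=\kappa_{L_a}$, or some token assigned outside $Z$ has a favorite in $Z$.

**Lemma 4.1.** $\sum_a\mathbb E\,z^{L_a}\le2m\,e^{B(z-1)}$.

*Proof.* Fix a static rule with expected loads at most $\gamma$. Assign each non-null token independently, using the probabilities that this rule gives to its job. The number $N_a$ of tokens on $a$ is a sum of independent Bernoulli variables with total mean at most $B$. Hence $\mathbb E\,z^{N_a}\le e^{B(z-1)}$.

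For any two assignments, the second terms of (1) differ by at most the sum of all finite $|g_a|$. As $\mathbb E|\ln E_a|\le2$, this sum has expectation at most $\Gamma m$. Optimality gives $\sum_a\mathbb E\,z^{L_a}\le m\,e^{B(z-1)}+m$. □

### 4.2. Comparing Two Samples

**Lemma 4.2.** *Let $S,S'$ be tuples of tokens with prices $u,u'$. Let $\tau\ge0$ and $Z=\{a:u'_a-u_a>\tau\}$.*

1. *A token with a favorite in $Z$ under $u'$ has all its favorites in $Z$ under $u$.*
2. *Suppose that whenever $S_j\ne S'_j$ and $S'_j$ has a favorite in $Z$ under $u'$, the token $S_j$ is assigned to $Z$ in the solution for $S$. Then $Z=\emptyset$.*

*Proof.* If $a\in Z$ is a favorite under $u'$ and $b\notin Z$, then
$$u_b+g_b\ge u'_b+g_b-\tau\ge u'_a+g_a-\tau>u_a+g_a.$$
This proves part 1.

Let $L,L'$ be the loads of the two solutions. Let $\nu$ count the positions $j$ for which $S'_j$ has a favorite in $Z$ under $u'$. By part 1 and the hypothesis, $S_j$ is assigned to $Z$ at each of these positions. Thus
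$$\sum_{a\in Z}L'_a\le\nu\le\sum_{a\in Z}L_a.$$
For $a\in Z$, we have $\kappa_{L_a}\le u_a<u'_a\le\kappa_{L'_a+1}$, so $L_a\le L'_a$. Consequently $L_a=L'_a$ on $Z$, and $\nu=\sum_{a\in Z}L'_a$.

The first equality gives $u'_a>\kappa_{L'_a}$ on $Z$. The second says that every token of $S'$ with a favorite in $Z$ is assigned to $Z$. If $Z$ were nonempty, this would contradict (Min) for $S'$. □

### 4.3. The Counting Argument

Fix a machine $i$. For each position $j$, draw an infinite sequence $g^{j,0},g^{j,1},\dots$ of independent copies of its token.

A *state* is a vector $k$ of nonnegative integers indexed by the positions. Its *current* tokens are the $g^{j,k_j}$. Its *skipped* tokens are the $g^{j,l}$ with $l<k_j$. Tokens are identified by their labels $(j,l)$. We use the following notation.

- $u^k$ and $L^k$ are the prices and loads computed from the current tokens.
- $R_k$ is the set of current tokens assigned to $i$.
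- $A_k$ is the set of skipped tokens, and $|k|=|A_k|$.

Call $k$ *valid* if every token of $A_k$ has $i$ as its unique favorite under $u^k$.

**Lemma 4.3.** *Every valid state satisfies $|R_k|\le L_i^0+1$.*

*Proof.* Suppose that $u_i^k>u_i^0$. Apply Lemma 4.2 with $S$ given by state $0$, $S'$ given by state $k$, and $\tau=0$. Then $i\in Z$.

If $k_j>0$, the token $g^{j,0}$ has favorite $i$ under $u^k$. By part 1 it is assigned to $Z$ in state $0$. Part 2 now gives $Z=\emptyset$, a contradiction.

Hence $\kappa_{L_i^k}\le u_i^k\le u_i^0\le\kappa_{L_i^0+1}$. □

**Lemma 4.4.** *Let $k\ne k'$ be valid states with $|k|=|k'|$ and $u_i^k\le u_i^{k'}$. Then $R_k\cap A_{k'}\ne\emptyset$.*

*Proof.* Suppose that the intersection is empty. Let $S,S'$ be the current tuples of $k,k'$, with prices $u,u'$. Take $\tau=u'_i-u_i$ in Lemma 4.2, so that $i\notin Z$. We check the hypothesis of part 2.

If $k_j>k'_j$, then $S'_j\in A_k$, so $S'_j$ has favorite $i$ under $u$. By part 1, it has no favorite in $Z$ under $u'$.

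If $k_j<k'_j$, then $g=S_j$ belongs to $A_{k'}$. It is not in $R_k$, so in state $k$ it is assigned to some $a\ne i$. Thus
$$u_a+g_a\le u_i+g_i\qquad\text{and}\qquad u'_a+g_a>u'_i+g_i.$$
Subtracting shows that $a\in Z$.

The hypothesis holds, so $Z=\emptyset$. The second case therefore never occurs, and $k\ge k'$ coordinatewise. With $|k|=|k'|$ this forces $k=k'$, a contradiction. □

*Proof of Theorem 1.2.* Order the valid states with $|k|=s$ by $u_i^k$. Each has $R_k\cap A_k=\emptyset$. By Lemmas 4.3 and 4.4 and Theorem A.1, there are at most $\binom{L_i^0+1+s}{s}$ of them. Therefore
$$\sum_{k\text{ valid}}t^{|k|}\le\sum_{s\ge0}\binom{L_i^0+1+s}{s}t^s=(1-t)^{-(L_i^0+2)}=r\,z^{L_i^0}.\tag{3}$$

Let $\pi_j(u)$ be the probability that a fresh token at position $j$ has unique favorite $i$ under $u$. By Observation 2.2, $\sum_j\pi_j(u)=H\ell_i(x^{(w)})$ for $w=e^{-u}$.

In a fixed state, the current tuple has the law of the sample and is independent of the skipped tokens. So $\Pr[k\text{ is valid}]=\mathbb E\prod_j\pi_j(u^0)^{k_j}$. Taking expectations in (3) gives
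$$r\,\mathbb E\,z^{L_i^0}\ge\mathbb E\prod_j\frac1{1-t\pi_j(u^0)}\ge\mathbb E\exp\big(tH\ell_i(x^{(w)})\big).$$
Sum over $i$, and apply Lemma 4.1 and Observation 2.1 with $A=2r$ and $b=B$. □

## 5. Learning for Unrelated Machines

In this section we prove Theorem 1.3. A job now has different sizes on different machines, so one job can no longer stand in for another as in Lemma 4.2. We use a Poisson number of draws, which lets us delete jobs without replacing them.

### 5.1. A Convex Program

Let $S$ be a finite set of jobs with finite processing times at most 1, and let $b\in\mathbb R^M$. Over fractional assignments $x$ of $S$, consider
$$\min\sum_az^{y_a},\qquad\text{where }y_a=b_a+\sum_{j\in S}p_{a,j}x_{a,j}.\tag{4}$$
By strict convexity, the optimum vector $y=y(S,b)$ is unique.

For $\beta_a=z^{y_a}$, the *favorites* of job $j$ are the machines minimizing $\beta_ap_{a,j}$. An assignment is optimal exactly when it uses only favorites with respect to its own vector $y$.

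**Lemma 5.1.** *Let $y=y(S,b)$, $y'=y(S,b')$ and $\Delta=\max_a(y'_a-y_a)$. Some machine attaining this maximum has $b'_a-b_a\ge\Delta$.*

*Proof.* Let $Z$ be the set of maximizers, and let $x,x'$ be optimal assignments. We have $\beta'_a=z^\Delta\beta_a$ on $Z$ and $\beta'_a<z^\Delta\beta_a$ elsewhere.

Suppose that $x'$ uses $a\in Z$ for job $j$. Then $a$ is also a favorite of $j$ under $\beta$, and all favorites of $j$ under $\beta$ lie in $Z$. Hence
$$\sum_{a\in Z}\beta_ap_{a,j}x'_{a,j}\le\min_a\beta_ap_{a,j}=\sum_{a\in Z}\beta_ap_{a,j}x_{a,j}.$$
For every other job the left side is zero. Summing over jobs gives $\sum_{a\in Z}\beta_a\big(\Delta-(b'_a-b_a)\big)\le0$. □

Fix a machine $i$. Call $J\subseteq S$ *valid* if every job of $J$ has unique favorite $i$ under $y(S\setminus J,0)$. Write $p(J)=\sum_{j\in J}p_{i,j}$.

**Lemma 5.2.** *With $L=y_i(S,0)$, we have*
$$\sum_{J\text{ valid}}\ \prod_{j\in J}(tp_{i,j})\le z^{L+1}.$$

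*Proof.* For $d\ge0$, let $y^d=y(S,-de_i)$, where $e_i$ is the $i$-th unit vector. Let $U_d$ be the set of jobs with unique favorite $i$ under $y^d$.

Lemma 5.1, applied in both directions, gives for $d<d'$ and every $a$
$$0\le y_a^d-y_a^{d'}\le y_i^d-y_i^{d'}.$$
So $U_d$ grows with $d$. Its jobs are wholly on $i$, and hence $p(U_d)\le y_i^d+d\le L+d$. Order the jobs permitted on $i$ so that every $U_d$ is a prefix.

Let $J$ be valid. Take an optimum for $S\setminus J$ and add $J$ on machine $i$. With offset $-p(J)e_i$, this assignment has the same vector $y$ and uses only favorites. Thus $y(S\setminus J,0)=y^{p(J)}$. It follows that $J$ lies in the prefix $U_{p(J)}$, whose jobs outside $J$ have total size at most $L$.

Now scan the jobs in order, selecting each $j$ independently with probability $tp_{i,j}$. Stop when the unselected size exceeds $L$ or the list ends.

Consider the run that selects exactly the jobs of a valid set $J$. By the previous paragraph, it reaches all of $J$ before stopping. Its unselected size is at most $L+1$. Since $1-tp\ge(1-t)^p=z^{-p}$ for $p\in[0,1]$, this run has probability at least $z^{-(L+1)}\prod_{j\in J}tp_{i,j}$. Different sets $J$ give disjoint events, which proves the lemma. □

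### 5.2. The Learning Algorithm and Its Analysis

The learner has three steps.

1. For each index $j$, draw $N_j\sim\mathrm{Poi}(h)$ and take the first $\min\{N_j,H\}$ samples of job $j$.
2. For each job taken, draw independent $\zeta_a=E_a^{1/\alpha}$. Discard the job unless all $\zeta_a$ lie in $[(1+\xi)^{-1},1+\xi]$. Otherwise replace $p_a$ by $\tilde p_a=p_a\zeta_a/(1+\xi)$, which lies in $[p_a/(1+\xi)^2,p_a]$.
3. For the resulting set $S$, output $\beta_a=z^{y_a(S,0)}$.

*Proof of Theorem 1.3.* First imagine that all $N_j$ samples are available. The resulting set $S^*\supseteq S$ is a Poisson process. Let $\Lambda$ be its intensity measure, and let $y^*=y(S^*,0)$ and $\beta^*=z^{y^*}$.

Assign $S^*$ by applying a rule with expected loads at most $\gamma$ to the unperturbed jobs. The Poisson exponential formula and the bound $z^v-1\le(z-1)v$ on $[0,1]$ give
$$\sum_a\mathbb E\,z^{y_a^*}\le m\,e^{\gamma h(z-1)}.$$

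Define
$$G_i=\int\tilde p_i\,\mathbf 1[i\text{ is the unique favorite of }\tilde p\text{ under }\beta^*]\,d\Lambda(\tilde p).$$
Expand $e^{tG_i}$ in a power series and apply Theorem A.2 to each term. Together with Lemma 5.2, this gives
$$\mathbb E\,e^{tG_i}=\mathbb E\sum_{J\subseteq S^*\text{ valid}}\ \prod_{j\in J}(t\tilde p_{i,j})\le z\,\mathbb E\,z^{y_i^*}.$$
By Observation 2.1, all $G_i$ are at most $r\gamma h$, except with probability at most $zm\,e^{-\gamma h(z-1)^2}$.

By Observation 2.2, the fraction that the power rule of $\beta^*$ gives to $i$ is the probability that $i$ minimizes $\beta_a^*p_a\zeta_a$. A job is discarded with probability at most $2m(1+\xi)^{-\alpha}\le\xi/(\sigma m)$. By Observation 2.3, on the event above this rule has expected loads at most
$$(1+\xi)^2G_i/h+\xi\gamma\le(1+\xi)^3r\gamma.$$

It remains to pass from $S^*$ to $S$. Let $W$ be the sum of the largest finite processing times of the jobs in $S^*\setminus S$. Then $\mathbb EW\le V\Psi\le\sigma m\gamma\Psi$.

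Let $b$ be the load vector of these jobs in an optimum for $S^*$. We have $y^*=y(S,b)$ and $0\le b_a\le W$. Lemma 5.1 gives $0\le y_a^*-y_a(S,0)\le W$ for every $a$. So replacing $\beta^*$ by $\beta$ multiplies each fraction in the power rule by at most $z^{\alpha W}$.

This factor is at most $1+\xi$ when $W\le\xi/(\alpha\ln r)$. Markov's inequality gives the second error term.

For identically distributed jobs, pool the $nH$ samples and take $\min\{\mathrm{Poi}(nh),nH\}$ of them. Use the feasible rule averaged over the indices. Only the bound on $\mathbb EW$ changes, and it holds with the stated value of $\Psi$. □

## 6. Consequences for Learnability of Predictions

### 6.1. Proof of Corollary 1.4

In part 1, $B\le m^{o(1)}$ and $Q\ge m^\theta$, so Theorem 1.1 applies. In part 2, $2rQ\le m^{o(1)-\theta}$, so Theorem 1.2 applies.

For part 3, set $h=(1-\theta/10)H$. Define $r'$ and $\xi$ by
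$$\sqrt{r'}-1=(1-\theta/10)(\sqrt r-1),\qquad(1+\xi)^4r'=r.$$
Then $m^{-o(1)}\le\xi<1$. Apply Theorem 1.3 with $r'$ and the smallest allowed $\alpha$.

Since $(1-\theta/10)^3(1+\theta)\ge1+\theta/3$, the first error term is $o(1)$. Also,
$$\Psi\le h\Pr[\mathrm{Poi}(h)\ge H]\le He^{-\Omega(H)}=m^{-\omega(1)},$$
so the second term is $o(1)$. For identically distributed jobs, the same calculation applies with $nH$ in place of $H$. □

### 6.2. Proof of Corollary 1.5

Let $\sigma=m/\epsilon$. We use Theorem 1.3 twice, on separate samples, with
$$r=1+\epsilon,\qquad\xi=\epsilon,\qquad h=1,\qquad\alpha=m\log_{1+\epsilon}(2\sigma m^2/\epsilon).$$
This $\alpha$ is admissible for spread up to $2\sigma$. By Assumption 1, the first error term is at most $1/(4m)$. The second is at most $\mathrm{poly}(m/\epsilon)/H!$, which is at most $1/(4m)$ for the claimed $H$.

Let $G$ be the least power of $1+\epsilon$ exceeding $2\sigma m/\epsilon$. To *compress* a positive vector, sort its entries, reduce every consecutive ratio exceeding $G$ to $G$, and scale the smallest entry to 1. The largest entry is then at most $G^{m-1}\le(1+\epsilon)^K$, for a large enough constant in $K$.

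**Learning $\beta$.** The first application gives a $(1+O(\epsilon))$-good power rule. It sends at most a fraction $m(1+\epsilon)^{-\alpha/m}\le\epsilon$ of each job outside
$$M''(p)=\{i:\beta_ip_i\le(1+\epsilon)^{1/m}\min_a\beta_ap_a\}.$$
After renormalizing, we obtain a $(1+O(\epsilon))$-good rule supported on these sets.

The fractional parts of the $m$ numbers $\log_{1+\epsilon}\beta_a$ leave a gap of length at least $1/m$ on the unit circle. Rescale $\beta$ so that they all lie in $[0,1-1/m]$, and round each entry down to a power of $1+\epsilon$. Ratios change by a factor of at most $(1+\epsilon)^{1-1/m}$. So the set $M'(p)$ of the rounded vector contains $M''(p)$.

Now compress $\beta$. Any pair whose ratio changes has ratio at least $G>(1+\epsilon)\sigma$ both before and after. Hence no set $M'(p)$ changes.

**Learning $w$.** Replace each job $p$ by $p'$, where $p'_i=(\min_a\beta_ap_a)/\beta_i$ on $M'(p)$ and $p'_i=\infty$ elsewhere. On $M'(p)$ we have $p_i/(1+\epsilon)\le p'_i\le p_i$. The new distribution is $(1+O(\epsilon))\gamma$-feasible and has spread at most $2\sigma$.

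The second application gives a vector $\beta'$ for this distribution. Its power rule is exactly $x^{(\beta,w)}$ with $w_i=(\beta_i/\beta'_i)^\alpha$, and it is $(1+O(\epsilon))$-good for $\mathcal D$.

Finally compress $w$, following the proof of Lemma 2.3 of Li and Xian. A fraction can increase only if another machine in $M'(p)$ ends with at least $G$ times the weight. Each fraction therefore increases by at most $1/G$, and each expected load by at most $V/G\le\epsilon\gamma$. Rounding $w$ down to powers of $1+\epsilon$ costs another factor $1+\epsilon$.

In the $\mathsf P|\text{restricted}$ setting, take $\beta=(1,\dots,1)$ and apply Theorem 1.2 with $H=1$ and $r=1+\epsilon$. Assumption 1 gives $2rQ\le1/m$. Compress and round $w$ as above. □

### 6.3. Proof of Theorem 1.6

**Part 1.** Let $\eta_0\le1/8$. We use two machines, one heavy and one light. Each owns $N$ indices that produce unit jobs permitted only on that machine. The probability per index is $a=\gamma/N$ for the heavy machine and $b=(1-4\eta)\gamma/N$ for the light one. Add deterministic jobs of total size $4\eta\gamma$, permitted on both.

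If $X,Y$ are the two forced loads, the optimum is at most $\gamma+|X-\mathbb EX|+|Y-\mathbb EY|$. The expected total size is $2\gamma$. Hence
$$\gamma\le T\le\gamma+2\sqrt\gamma\le(1+\eta/2)\gamma.$$

A rule that gives the heavy machine at least half of the flexible jobs has an expected load of at least $(1+2\eta)\gamma>(1+\eta)T$. So a successful learner identifies the heavy machine.

The Kullback–Leibler divergence between the two possible sample laws is
$$NH(a-b)\ln\frac{a(1-b)}{b(1-a)}.$$
As $N\to\infty$, it tends to $4\eta B\ln\frac1{1-4\eta}<32\eta^2B$. For large $N$, Theorem A.3 gives $\delta\ge\frac14e^{-32\eta^2B}$.

**Part 2.** Let $k=\lceil\eta^2B\rceil$, so that $16\le k\le2\eta^2B$. One machine receives $\gamma$ deterministic unit jobs that can go nowhere else. One machine is a hub, and the other $m-2$ are leaves. Each leaf owns $\gamma$ indices. Each of these produces, with probability $(1+\eta)/k$, a unit job permitted on the leaf and the hub.

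Every instance has optimum $\gamma$, and every rule has empirical objective at least $\gamma$.

The sample count of a leaf is binomial with mean $\nu=(1+\eta)B/k\ge1/(2\eta^2)$ and variance at least $\nu/2$. Moreover, $\nu-B/k=\eta B/k\le\sqrt\nu$. By the Berry–Esseen theorem, for small $\eta_0$ the count is at most $B/k$ with probability at least an absolute constant $c_0>0$.

Take $c=c_0/4$. The hypothesis gives $m\ge16$ and $k\le2cm\le c_0(m-2)$. So with probability at least $1/2$, some $k$ leaves each have count at most $B/k$.

Set $\beta$ to $(1+\epsilon)^4$ on those leaves, $(1+\epsilon)^2$ on the hub, and 1 elsewhere. The jobs of the $k$ chosen leaves go to the hub, and all other leaf jobs stay on their leaves. Every empirical average load is at most $\gamma$, so this is an empirical minimizer for any $w$. The expected load of the hub is $k\gamma(1+\eta)/k=(1+\eta)T$. □

## A. Tools from the Literature

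**Theorem A.1** (Skew Bollobás inequality; Frankl, 1982). *Let $(R_l,A_l)$, $1\le l\le N$, be pairs of disjoint sets with $|R_l|\le a$ and $|A_l|\le b$. If $R_l\cap A_{l'}\ne\emptyset$ whenever $l<l'$, then $N\le\binom{a+b}b$.*

**Theorem A.2** (Multivariate Mecke equation; Last and Penrose, 2017, Chapter 4). *Let $S$ be a Poisson process with finite intensity $\Lambda$, and let $F\ge0$ be measurable. Then*
$$\mathbb E\sum_{\text{distinct }j_1,\dots,j_k\in S}F\big(j_1,\dots,j_k;\,S\setminus\{j_1,\dots,j_k\}\big)=\mathbb E\int F(j_1,\dots,j_k;S)\,d\Lambda^k.$$

**Theorem A.3** (Bretagnolle and Huber, 1979). *For any test between two distributions $P_1$ and $P_2$, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}(P_1\|P_2)}$.*
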